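# A Short Proof of the Attractive 2-Cover Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Every pairwise binary graphical model has a 2-cover that becomes attractive after a change of variables. Ruozzi and Jebara showed that the partition function of this cover is at least the square of the partition function of the model. Their proof combines induction, majorization, and the closure of log-supermodularity under marginalization. In this work, we give a proof that only multiplies out one product. Each resulting term either sums to zero by symmetry or can be evaluated at sorted assignments, where all of its factors are nonnegative. The argument allows arbitrary nonnegative potentials and shows that the attractive cover has the largest partition function of all 2-covers. It also determines when the inequality is strict for positive potentials.

## 1 Introduction

The partition function of a graphical model is hard to compute, and graph covers are a useful way to relate it to more tractable quantities. Ruozzi and Jebara [1] associate to each pairwise binary model on a graph $G$ a 2-cover $G^2$ without frustrated cycles. Their main theorem [1, Theorem 3.3] states that

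$$Z(G^2)\ \ge\ Z(G)^2.$$

They derive it from a variant of the four functions theorem, proved by induction on the number of variables. The base case uses weak log-majorization, and the inductive step uses the fact that marginals of log-supermodular functions are log-supermodular.

More elementary arguments are known for closely related inequalities. Zhao [2] proved the case of independent sets by swapping vertices between two copies of the graph. Sah et al. [3, Lemma 3.4] extended this to antiferromagnetic two-spin models by constructing a measure-preserving injection on an enlarged space.

The closest works are those of Csikvári [4] and Vontobel [5], both of which write the partition function of a 2-cover as a signed sum. Csikvári [4, Section 3] treats an edge matrix whose $2\times2$ minors all have one sign. He partitions the assignments into classes, factors out the edges at vertices whose two copies agree, encodes each class as a zero-field Ising model, and expands that model over even subgraphs. Vontobel treats a class of log-supermodular models by changing basis in the doubled factor graph and checking the signs of the transformed factors. Either argument can be adapted to the mixed signs of [1], and they are the simplest earlier routes that we know.

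In this work, we keep the signed expansion but remove the reductions and computations around it. We expand once, in the original variables, and find the sign of each term without evaluating it. If swapping the two copies of some variable negates the term, then it sums to zero. Otherwise we may sort the two copies of every variable, and the term is then nonnegative by the definition of $G^2$. No classes of assignments, auxiliary Ising models, change of basis, injection, or induction are needed.

The individual ideas have precedents. Expanding a duplicated system into sums and differences, and discarding the odd terms by symmetry, goes back to Ginibre [6] and Percus [7]. Sorting appears in [1], where it verifies the hypothesis of the four functions variant. Our contribution is the observation that these two steps together are already a complete proof.

## 2 Prerequisites

This section fixes notation. The proof of the main theorem uses only these definitions.

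### 2.1 Pairwise Binary Graphical Models

A pairwise binary graphical model $(G;\phi,\psi)$ consists of a finite simple graph $G=(V,E)$, an external field $\phi_i:\{0,1\}\to\mathbb R_{\ge0}$ for $i\in V$, and edge potentials $\psi_{ij}:\{0,1\}^2\to\mathbb R_{\ge0}$ for $(i,j)\in E$. The potentials may vanish, may differ from edge to edge, and need not be symmetric. The partition function is

$$Z(G)=\sum_{x\in\{0,1\}^V}\ \prod_{i\in V}\phi_i(x_i)\prod_{(i,j)\in E}\psi_{ij}(x_i,x_j).$$

### 2.2 Graph Covers

An $M$-cover $H$ of $G$ has $M$ copies of each vertex and, for each $(i,j)\in E$, a perfect matching between the copies of $i$ and the copies of $j$. Its vertices and edges inherit their potentials from $G$, and we write $Z(H)$ for its partition function.

An assignment to a 2-cover is a pair $x,y\in\{0,1\}^V$, where $x_i$ and $y_i$ are the values at the copies $i_1$ and $i_2$ of $i$. Each edge $(i,j)$ is lifted either *straight*, to $(i_1,j_1)$ and $(i_2,j_2)$, or *crossed*, to $(i_1,j_2)$ and $(i_2,j_1)$. It then contributes, respectively, the weight

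$$\psi_{ij}(x_i,x_j)\,\psi_{ij}(y_i,y_j)\qquad\text{or}\qquad\psi_{ij}(x_i,y_j)\,\psi_{ij}(y_i,x_j).\tag{1}$$

Lifting every edge straight gives two disjoint copies of $G$, with partition function $Z(G)^2$.

### 2.3 Log-Supermodularity

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

**Definition 2.1.** *A nonnegative function $g$ is **log-supermodular** if $g(u\vee v)\,g(u\wedge v)\ge g(u)\,g(v)$ for all $u,v$, and **log-submodular** if the opposite inequality holds for all $u,v$.*

The only incomparable points of $\{0,1\}^2$ are $(0,1)$ and $(1,0)$, so every edge potential has at least one of these two properties.

## 3 The Attractive 2-Cover

We first recall the construction and then prove the inequality, in a form that compares $G^2$ with every 2-cover.

**Definition 3.1** (Ruozzi and Jebara [1])**.** *The 2-cover $G^2$ lifts an edge straight if its potential is log-supermodular, and crossed otherwise.*

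If $x\ge y$ coordinatewise, then the points $(x_i,y_j)$ and $(y_i,x_j)$ have maximum $(x_i,x_j)$ and minimum $(y_i,y_j)$. Definitions 2.1 and 3.1 therefore say that

$$\text{when }x\ge y,\ G^2\text{ uses the larger of the two weights in (1) on every edge.}\tag{2}$$

**Theorem 3.2.** *For every pairwise binary graphical model $(G;\phi,\psi)$ and every 2-cover $H$ of $G$, we have $Z(G^2)\ge Z(H)$. In particular, $Z(G^2)\ge Z(G)^2$.*

*Proof.* For each edge $e$, write the two weights in (1) as $a_e(x,y)\pm b_e(x,y)$, with the plus sign for the one used by $G^2$. Let $D$ be the set of edges that $H$ lifts differently from $G^2$. Multiplying out the product over the edges gives

$$Z(H)=\sum_{F\subseteq E}(-1)^{|F\cap D|}\sum_{x,y}t_F(x,y),\qquad t_F=\prod_{i\in V}\phi_i(x_i)\phi_i(y_i)\prod_{e\notin F}a_e\prod_{e\in F}b_e.\tag{3}$$

For $H=G^2$ all of the signs are positive, so it suffices to show that $\sum_{x,y}t_F(x,y)\ge0$ for each $F$.

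Swapping $x_i$ with $y_i$ exchanges the two weights in (1) on each edge $e$ at $i$. It thus negates $b_e$ for these edges and leaves every other factor unchanged. So each swap sends the function $t_F$ to $t_F$ or to $-t_F$.

If some swap sends $t_F$ to $-t_F$, then $t_F$ sums to zero. Otherwise $t_F$ is invariant under all swaps, and swapping wherever $x_i<y_i$ gives

$$t_F(x,y)=t_F(x\vee y,\ x\wedge y)\ \ge\ 0.$$

The inequality holds because $\phi_i$ and $a_e$ are always nonnegative, and every $b_e$ is nonnegative at $(x\vee y,x\wedge y)$ by (2). $\square$

As an example, consider independent sets in a triangle, where $\phi_i\equiv1$ and $\psi_{ij}(x_i,x_j)=1-x_ix_j$. Only $F=\emptyset$ and $F=E$ survive in (3), and their sums are $17$ and $1$. The cover $G^2$ is a 6-cycle and has $17+1$ independent sets, while two disjoint triangles have $17-1$.

## 4 Further Properties of the Cover $G^2$

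In this section, we use the same expansion to decide when the inequality is strict and to allow variables with more than two states.

### 4.1 Field Independence

Let $\Delta_e=\psi_e(0,0)\psi_e(1,1)-\psi_e(0,1)\psi_e(1,0)$, and call a cycle $C$ *frustrated* if $\prod_{e\in C}\Delta_e<0$. A model is *switching log-supermodular* if replacing $x_i$ by $1-x_i$ on some set of vertices makes every edge potential log-supermodular.

Ruozzi and Jebara [1, Theorem 4.1] characterize these models by the equivalence of the first three conditions below. For a frustrated model, they construct a field that isolates a chordless cycle and then examine the eigenvalues of its transfer matrix. A single term of (3) replaces that argument and also yields the fourth condition.

**Theorem 4.1.** *If the edge potentials $\psi$ are strictly positive, then the following are equivalent.*

1. *The model is switching log-supermodular.*
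2. *$Z(H)\le Z(G)^M$ for every external field, every $M\ge1$, and every $M$-cover $H$.*
3. *$Z(H)\le Z(G)^2$ for every external field and every 2-cover $H$.*
4. *$Z(G^2)=Z(G)^2$ for some strictly positive external field.*

Thus one frustrated cycle forces $Z(G^2)>Z(G)^2$ for *every* strictly positive field. The proof is given in Appendix A. As in [1], the implication from 1 to 2 is an earlier theorem of Ruozzi [8], which we use nowhere else.

### 4.2 Larger State Spaces

Binary variables were needed only to ensure that each edge potential is log-supermodular or log-submodular. If this is assumed instead, then Theorem 3.2 and its proof hold unchanged for variables with values in any finite totally ordered sets. Placing the same symmetric potential on every edge recovers Theorems 1.12 and 1.13 of Csikvári [4].

## A Proof of Theorem 4.1

*Proof.* $(1\Rightarrow3)$ Switch variables so that every edge potential is log-supermodular, and switch all of their copies in the covers. No partition function changes. For the switched model, the cover of Definition 3.1 consists of two disjoint copies of $G$, so Theorem 3.2 gives condition 3.

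$(3\Rightarrow4)$ Take $\phi_i\equiv1$ and $H=G^2$ in condition 3. Theorem 3.2 supplies the opposite inequality.

$(4\Rightarrow1)$ Harary's theorem [9] states that if every cycle of a signed graph has an even number of negative edges, then there is a vertex set $I$ such that the negative edges are exactly those with one endpoint in $I$. Apply it to the edges with $\Delta_e\ne0$, signed by $\Delta_e$. Switching a variable negates $\Delta_e$ on the incident edges, so if there is no frustrated cycle, switching $I$ makes every $\Delta_e$ nonnegative. Hence a model that fails condition 1 has a frustrated cycle $C$.

Fix any strictly positive field. The two disjoint copies of $G$ differ from $G^2$ on $D=\{e:\Delta_e<0\}$, and $|C\cap D|$ is odd. Since all of the inner sums in (3) are nonnegative,

$$Z(G^2)-Z(G)^2\ \ge\ 2\sum_{x,y}t_C(x,y).$$

Each vertex meets zero or two edges of $C$, so $t_C$ is invariant under all swaps. As in the proof of Theorem 3.2, it is therefore nonnegative everywhere. At $x=(1,\dots,1)$ and $y=(0,\dots,0)$ it is strictly positive, since the field factors and the $a_e$ are positive and $b_e=|\Delta_e|/2>0$ for $e\in C$. Thus $Z(G^2)>Z(G)^2$, and condition 4 fails.

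It remains to include condition 2, which contains condition 3 as the case $M=2$. Ruozzi [8, Theorem 4.1] proved that $Z(H)\le Z(G)^M$ for every $M$-cover $H$ of a binary model whose potentials are all log-supermodular. Applying this to the switched model gives $(1\Rightarrow2)$. $\square$
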